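# A Converse to Exchangeability in Trained Deep MLPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of an MLP trained from an IID initialization are exchangeable. We show that for deep ReLU networks almost nothing more can be said without assumptions on the data. At hidden width $m$, depth $L\ge3$ and input dimension at least $m$, plain SGD on a suitable fixed sequence of batches approximates any exchangeable law. The worst-case error is $(1+o(1))(L-2)m2^{-m}$, and is due to neurons that are dead from the start. More strongly, the trained weights can approximate any permutation-equivariant function of the initial weights. Hence the layer-wise kernel need be neither invariant nor deterministic, even on zero-sum inputs.

## 1 Introduction

Few statements about trained networks hold for every dataset. Tsuchida, Roosta and Gallagher (2018) proved one: the hidden weight matrices of an MLP with IID initialization stay row and column exchangeable. They applied this to layer-wise kernels, and suggested that the specific form of the SGD update might yield more.

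Other general constraints are known for gradient flow. It has conservation laws (Du et al., 2018), which finite steps break (Kunin et al., 2021). Zhao et al. (2025) describe its invariant manifolds for analytic models. These results concern one trajectory, whereas prescribing a law requires steering a continuum of initializations with the same data. Agrachev and Letrouit (2024) steer finitely many points at once, using generic equivariant vector fields. Abbe and Sandon (2018) and Welper (2020) make gradient descent emulate other algorithms by designing the network, and we borrow their idea of using weights as memory. Data that drive a learner toward a chosen model have been constructed for convex losses (Suya et al., 2021) and found experimentally (Thrush et al., 2026).

We keep the architecture, initialization and optimizer standard, and choose only the data. We show that every exchangeable law can then be approximated, and determine the asymptotically exact error. The main tool is that a fixed sequence of batches can simulate a teacher who watches the network. Such a teacher uncovers and controls the layers one at a time.

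## 2 Background

### 2.1 Notation

Fix $L\ge3$, $d\ge m\ge3$, $k\ge1$ and a step size $\eta>0$. The weights are $\theta=(W_1,\dots,W_L)$, where $W_1$ is $m\times d$, $W_L$ is $k\times m$, and the others are $m\times m$. With $\sigma(z)=\max(z,0)$, put
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad f(x)=W_Lh_{L-1}.$$
Layers $l,\dots,L$ form the subnetwork $g_l$, so $f=g_l\circ h_{l-1}$. Neuron $v$ has row $w_v$ and preactivation $z_v$.

Let $J(x)$ be the Jacobian of $f(x)$ in $\theta$, with $\sigma'(0)=0$, and let $\mathsf T(x,x')=J(x)J(x')^\top$ be the tangent kernel. The gradient $\nabla$ is in $\theta$, and $Xr=\langle X,\nabla r\rangle$. An SGD step on a batch $(x_i,y_i)_{i\le M}$ is
$$\theta\mapsto\theta-\frac\eta M\sum_iJ(x_i)^\top\big(f(x_i)-y_i\big).$$
A *schedule* $S$ is a finite sequence of batches, fixed in advance. We identify it with the resulting map. The initial weights $\theta_0$ are independent centered Gaussians, with a common positive variance within each layer.

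All sets and maps are Borel. We say that $b$ *determines* $a$ if, on a set of full probability, $b(\theta)=b(\theta')$ implies $a(\theta)=a(\theta')$. By Lusin's separation theorem, $a$ is then a Borel function of $b$. If $b$ is a real sequence and $a$ is finitely valued, then outside an event of arbitrarily small probability $a$ is a locally constant function of finitely many terms of $b$. A piecewise polynomial function is treated as its sequence of values on a dense set avoiding its breaks.

### 2.2 Exchangeability

The group $\Gamma=S_m^{L-1}$ acts on $\theta$ by relabeling hidden neurons. A law is *exchangeable* if it is $\Gamma$-invariant. Schedules commute with $\Gamma$, so $S\theta_0$ is exchangeable. In particular $W_2,\dots,W_{L-1}$ are row and column exchangeable (RCE), which is Theorem 5 of Tsuchida et al. (2018). Every RCE law on one of these matrices is a marginal of an exchangeable law.

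### 2.3 Kernels of random MLPs

The normalized kernel of a layer $W$ at $x,y$ is the cosine of the angle between $\sigma(Wx)$ and $\sigma(Wy)$. For Gaussian $W$ and inputs at angle $\varphi$, it converges with growing width to
$$\kappa(\varphi)=\frac{\sin\varphi+(\pi-\varphi)\cos\varphi}{\pi}\ \ge\ \cos\varphi$$
(Cho and Saul, 2009).

### 2.4 Kinks of generic MLPs

Once the activation patterns are fixed, all outputs and gradients are polynomials. Call $\theta$ *generic* if no nonzero integer polynomial with degree and coefficients bounded by $N_0$ vanishes at $\theta$. Here $N_0$ is large enough to cover the finitely many polynomials built from patterns below. The generic set is open, $\Gamma$-invariant and of full measure.

For generic $\theta$, consider the hyperplanes $\ker(e_v^\top W_lD_{l-1}\cdots D_1W_1)$, where $l<L$ and the $D_j$ are nonzero diagonal $0/1$ matrices. They cut $\mathbb R^d$ into open *chambers*, whose points are *regular*. On a chamber, $f$ and $J$ are linear in $x$. Either a whole layer is inactive there and both vanish, or the chamber is *alive* and $f\not\equiv0$ on it.

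A segment $p+te$, $0\le t\le1$, is *transverse* if its endpoints are regular and it avoids intersections of distinct hyperplanes. At a generic $\theta$, two hyperplanes coincide only if they coincide identically. Regularity and transversality are therefore open conditions in $\theta$. For any law on generic weights, Fubini's theorem shows that almost every point is a.s. regular and almost every segment from such a point is a.s. transverse. We use only such points and segments.

A *kink* is a point of a segment at which $\partial f/\partial x$ jumps. The jump has rank one. The position $t=\tau$ and the change $A\in\mathbb R^k$ in slope along the segment are locally smooth in $\theta$, and $A_1\neq0$ by genericity. The formulas on the two sides satisfy $f^+-f^-=(t-\tau)A$, so
$$J^+-J^-=(t-\tau)D_\theta A-A\,\nabla\tau^\top.\tag{1}$$
The kink *belongs* to a neuron $v$ with $z_v=0$, taken in the lowest possible layer. Then $\nabla\tau=-\nabla z_v/\partial_ez_v\ne0$.

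Let $E(\theta)$ be the span of the rows of $J(x)$ over regular $x$. Call a vector $\Delta$ *balanced* at $\theta$ if, at each hidden neuron, the products $\theta_i\Delta_i$ have the same sum over incoming and outgoing weights. Rescaling a neuron preserves $f$, so every vector in $E(\theta)$ is balanced (Du et al., 2018).

## 3 Feedback in MLPs

### 3.1 Attainable maps

Let $\rho$ be a finite measure on weights. A map $\Psi$ is *attainable* for $\rho$ if, for every $\epsilon>0$, there are a schedule $S$ and $\delta>0$ such that
$$\|S\theta'-\Psi\theta\|<\epsilon\quad\text{whenever }\|\theta'-\theta\|<\delta,$$
for all $\theta$ outside a set of measure $\epsilon$.

Limits in measure of attainable maps are attainable. If $\Psi$ is attainable for $\rho$ and $\Psi'$ for $\Psi_*\rho$, then $\Psi'\circ\Psi$ is attainable for $\rho$. In proving attainability we may remove a set of arbitrarily small measure, which we call *discarding*.

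Apply SGD to the batch $(sx_i,\,Mc_i/(\eta s))_{i\le M}$ and let $s\downarrow0$. Since $f$ and $J$ are homogeneous in $x$, we attain
$$\theta\mapsto\theta+\sum_iJ(x_i)^\top c_i.\tag{2}$$

### 3.2 Acting and writing at a kink

Along a segment, $J$ is piecewise affine in $t$. Between $t_0$ and $t_1$, its jumps in slope sum to $J'(t_1)-J'(t_0)$, and its jumps in value sum to $J(t_1)-J(t_0)-\int_{t_0}^{t_1}J'$. Difference quotients and Riemann sums express both as iterated limits of linear combinations of values of $J$. Using (1) and approximating Borel functions by step functions, we obtain the following.

**Observation 1.** *Take finitely many segments, each with a pair of Borel functions $b,c:[0,1]\to\mathbb R^k$. The following map is attainable:*
$$\theta\mapsto\theta+\sum_{\rm kinks}\Big(\langle b(\tau),A\rangle\nabla\tau+(D_\theta A)^\top c(\tau)\Big).\tag{3}$$

Thus a kink can act on information contained in its own position. We now place information there.

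A *register* is a smooth function $r$ and a smooth field $X$, on an open set $U$ of generic weights, with two properties:

- The map $\theta\mapsto\theta+\chi(r)X$ is attainable for every Borel $\chi$ and every law on $U$.
- On each component of $U$, either $Xr$ has no zero, or $r\equiv0$ and $X\equiv0$.

Its *reading* consists of the number $r$ and the functions $K_r=J(\cdot)\nabla r$ and $\langle f,K_r\rangle$.

After discarding, a segment can be cut into finitely many *cells* containing at most one kink each. A cell gives the register $(\tau,A_1\nabla\tau)$, set to zero if the cell is empty. Appendix A proves the next lemma by rounding $r$ to a fine grid and then recording a small SGD step in the offset from that grid.

**Lemma 2.** *Take finitely many registers, and for each a finitely valued symbol determined by its reading. After discarding, there is an attainable map, arbitrarily close to the identity, after which each original symbol is a locally constant function of the new value of its register.*

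### 3.3 Communication between kinks

Write $K_B$ for the function $K_\tau$ of a kink $B$. Say that $B$ *hears* a kink $B'$ if $K_B$ or $\langle f,K_B\rangle$ changes formula across $B'$. This is an open condition. These functions change formula along a segment only at kinks, so the reading of $B$ determines the positions of all kinks that it hears.

**Lemma 3** (Appendix B). *Consider generic weights with $f\not\equiv0$, and the kinks on a dense sequence of segments.*

*(a) For any kinks $B,B'$, some kink hears $B'$ and is heard by $B$.*

*(b) The readings of all the kinks determine $f$.*

We now attain (2) when the $c_i$ are *determined by $f$*. We may take them finitely valued. Since $W_1$ is onto, $f$ vanishes on an open cone. After discarding, there is a fixed finite list of points such that $f$ vanishes near at least one. Let $p$ be the first such point. Summing (1) along the segments $[p,x_i]$ puts the step in the form (3), except that $b,c$ also depend on a finitely valued symbol $F$ determined by $f$. It suffices to write $F$ into every kink on these finitely many possible segments.

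Extend them to a dense sequence. By Lemma 3(b), after discarding, $F$ is a function of finitely valued summaries of the readings on finitely many segments, which we take to include the original ones. Discard again and add finitely many segments, so that every pair of kinks already present has a relay as in Lemma 3(a). Cut all segments into cells and apply Lemma 2 three times:

1. Each kink writes its cell and its summary.
2. Each kink writes all first-round messages of the kinks it hears.
3. Each kink writes all second-round messages of the kinks it hears.

In each round the message is determined by the kink's current reading. Afterwards every kink on the original segments encodes $F$, and Observation 1 performs the step.

Next let the $c_i$ be *determined by $(f,\mathsf T)$*, again finitely valued. By what we have just proved, each output coordinate $r=f_j(x)$, with $X=\nabla r$, is a register. Countably many of these have readings that determine $(f,\mathsf T)$. After discarding, the $c_i$ are functions of finitely many summaries of these readings. Lemma 2 makes the summaries functions of the new $f$, and the previous case applies.

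Finally let $V(\theta)\in E(\theta)$, and take a dense sequence $x_1,x_2,\dots$. The equation $V=\sum_{i\le n}J(x_i)^\top c_i$ is solvable for large $n$. It is equivalent to $J(\cdot)V=\sum_{i\le n}\mathsf T(\cdot,x_i)c_i$. Taking the least such $n$ and the solution of least norm, and discarding large $n$, gives the following.

**Theorem 4.** *Consider any law on generic weights with $f\not\equiv0$. If $V(\theta)\in E(\theta)$ and the function $J(\cdot)V$ is determined by $(f,\mathsf T)$, then $\theta\mapsto\theta+V(\theta)$ is attainable.*

## 4 Laws of Trained MLPs

From now on, *known* means determined by $(f,\mathsf T)$.

### 4.1 Moving one layer

A deep layer receives only the inputs that lower layers can produce. We therefore put the lower layers in a form that produces the whole positive orthant.

Row $v$ of a square matrix is *standard* if its $v$th entry is positive, its other entries are negative, and its sum is positive. Suppose all rows of $W$ are standard. Then $\sigma(We_u)$ is a positive multiple of $e_u$, and the Neumann series shows that $W^{-1}$ has positive entries.

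Call $(W_1,\dots,W_{l-1})$ *admissible* if $W_1$ has rank $m$, its normalized rows have strictly increasing first coordinates, and all rows of $W_2,\dots,W_{l-1}$ are standard. For $2\le l\le L$, call $\theta$ *ready at $l$* if it is generic, these layers are admissible, and $g_l(e_u)\ne0$ for at least two indices $u$.

For $l<L$, row $v$ of $W_l$ is

- *exposed* if $g_l(h)\ne0$ for some entrywise positive $h\perp w_v$;
- *solitary* if $g_l(e_v)\ne0$ and column $v$ of $W_l$ is positive only in row $v$.

The next lemma uses the idea of recovering weights from kinks (Rolnick and Kording, 2020; Phuong and Lampert, 2020). The tangent kernel supplies the missing scales, as in the shallow identification result of arXiv:2612.21363.

**Lemma 5** (Appendix C). *Let $\theta$ be a.s. ready at $l$. Then $W_1,\dots,W_{l-1}$ are known. If $l<L$, so are the unordered set of exposed rows and any solitary row with known index. Let $R$ be a set of such rows with known indices. If $l=L$, then $W_L$ is known, and we let $R$ consist of all its rows.*

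*For every known balanced field $V$ supported on $R$ and the lower layers, $\theta\mapsto\theta+V$ is attainable.*

Moving a row erases its old value, so we need memory. For a finite alphabet, fix a Borel partition of $\mathbb R$ with one part per letter, each part having positive measure in every interval. We say that $\theta$ *carries* the letter whose part contains $(W_1)_{11}$.

**Lemma 6** (Appendix D). *Let $\theta$ be a.s. ready at $l$, and let $a$ be a known letter.*

*(i) Let $l<L$. Let $R$ be as in Lemma 5 and let $\mathcal O$ be a nonempty relatively open subset of $\prod_{v\in R}(w_v+w_v^\perp)$. Suppose both are computed from $a$, the exposed rows, and solitary rows whose indices $a$ specifies. After discarding, we can attain a generic state that carries $a$, has admissible lower layers, has its rows $R$ in $\mathcal O$, and agrees with $\theta$ elsewhere.*

*(ii) Let $l=L$. For any weights $\theta^*_a$, one for each letter, $\theta\mapsto\theta_a^*$ is attainable.*

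### 4.2 Moving all layers

A row is *mixed* if it has entries of both signs. Let $\mathcal N$ be the set of generic $\theta$ satisfying four conditions for each $2\le l\le L-1$. The first three are:

- **(G1)** $g_l(e_u)\ne0$ for at least two indices $u$.
- **(G2)** Every mixed row of $W_l$ is exposed. At most one row is not mixed, and that row is positive.
- **(G3)** Some $m-1$ mixed rows can be matched to distinct columns through positive entries.

Sort the first layer as in the definition of admissibility. Then, for $l=2,3,\dots$, relabel the rows so that the matching in (G3) of largest total weight is diagonal. This selects a unique *canonical* representative of the orbit. Call the unmatched row $v$ *spare*.

Define $W_l^\circ$ by replacing each matched row $w_u$ by $\|w_u\|^2e_u/(W_l)_{uu}$, which lies in $w_u+w_u^\perp$. Keep the spare row if it is positive. Otherwise replace it by the nearest point of $w_v+w_v^\perp$ with $v$th entry $1$. The last condition is:

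- **(G4)** With $W_l^\circ$ in place of $W_l$, the subnetwork $g_l$ is nonzero at $e_v$ and at another basis vector.

The set $\mathcal N$ is $\Gamma$-invariant. Let $\Phi$ be any $\Gamma$-equivariant map of the weights. Schedules are equivariant, so it suffices to attain $\Phi$ on canonical representatives. By approximation in probability, we may assume that there $\Phi$ depends only on which part of a fixed finite partition contains each row.

A canonical representative is ready at $2$. Suppose inductively that the state is ready at $l<L$, that layers $l,\dots,L$ have their original values, and that the parts containing the original lower rows are known. Apply Lemma 6(i) twice.

*First move.* The exposed rows are exactly the mixed rows. They are known, and so are the matching and their indices. Move them close to the corresponding rows of $W_l^\circ$, making the matched rows standard. Let the letter store the earlier information, the parts containing the original mixed rows, the spare index, and whether the spare row was positive. By (G4), after discarding, a close enough move leaves the state ready at $l$ and makes the spare row solitary.

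*Second move.* The spare row is now known. If it was originally positive it has not changed, and we add its part to the letter. Its diagonal entry is positive, so $w_v+w_v^\perp$ contains a relatively open set of standard rows. Move it there.

The state is now ready at $l+1$, by (G1) if $l+1<L$ and by genericity otherwise. This completes the induction. At $l=L$ the original $W_L$ is known too, and hence so is the value of $\Phi$ at the original weights. Lemma 6(ii) attains that value. We have proved the following.

**Theorem 7.** *For every Borel $\Gamma$-equivariant map $\Phi$ and every $\epsilon>0$, there is a schedule $S$ with*
$$\mathbb P\big(\theta_0\in\mathcal N,\ \|S\theta_0-\Phi\theta_0\|>\epsilon\big)<\epsilon.$$

For example, $\Phi$ may be a run of Adam on a given sequence of batches. One SGD schedule then reproduces Adam's final weights from the same, unseen, initialization.

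### 4.3 The sharp error

A row of $W_2,\dots,W_{L-1}$ with only negative entries is never active, so it never changes. Such permanently dead neurons are well known (Shin and Karniadakis, 2020). One occurs with probability
$$p=1-(1-2^{-m})^{(L-2)m}.$$
Appendix E shows that, for an absolute constant $C$,
$$\mathbb P(\theta_0\notin\mathcal N)\le CL^2m2^{-m},\qquad \mathbb P(\theta_0\notin\mathcal N)=p+o(m2^{-m}),\tag{4}$$
where the second statement is for fixed $L$ as $m\to\infty$.

Let $\mu$ be exchangeable. Given $\theta_0\in\mathcal N$, the canonical representative has an atomless law, so some Borel map sends that law to $\mu$. The group acts freely on $\mathcal N$, and we extend the map equivariantly. The relabeling that produces $\theta_0$ is uniform and independent of the representative. Hence $\Phi\theta_0$ has conditional law $\mu$. Theorem 7 now puts the law of $S\theta_0$ within Prokhorov distance $\mathbb P(\theta_0\notin\mathcal N)+\epsilon$ of $\mu$.

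Conversely, let $\mu$ be the point mass at the all-ones weights. Under any schedule, a dead row keeps the weights at distance greater than $1$ from that point. The Prokhorov distance is therefore at least $p$.

**Theorem 8.** *For fixed $L\ge3$, uniformly in $d\ge m$, $k$ and $\eta$, as $m\to\infty$,*
$$\sup_{\mu\ \mathrm{exchangeable}}\ \inf_S\ d_{\mathrm{Prokhorov}}\big(\mathrm{Law}(S\theta_0),\mu\big)=(1+o(1))\,(L-2)\,m\,2^{-m}.$$

## 5 Kernels of Trained MLPs

Fix an integer $q\ge1$ and let $m=(2q+1)n$. Using blocks of lengths $qn,qn,n$, set
$$x=(\mathbf 1,\mathbf 0,-q\mathbf 1),\qquad y=(\mathbf 0,\mathbf 1,-q\mathbf 1).$$
Both inputs have zero sum, and their normalized coordinates are $O(m^{-1/2})$. They satisfy the input conditions of Proposition 6 of Tsuchida et al. (2018). Their angle has $\cos\varphi=q/(q+1)$, so $\kappa(\varphi)$ can be arbitrarily close to $1$.

Their positive parts have disjoint supports. The normalized kernel therefore vanishes at every permutation matrix, and is continuous there. Apply Theorem 7 as in §4.3, with $W_2$ a uniform permutation matrix, or with an equal mixture of that law and the Gaussian law.

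**Proposition 9.** *There are schedules, one for each $n$, under which the normalized kernel of the trained $W_2$ at $x,y$ tends to $0$ in probability. Under other schedules it converges in law to the uniform distribution on $\{0,\kappa(\varphi)\}$.*

The kernel calculation of Tsuchida et al. starts from one infinite exchangeable array, and they separately postulate concentration in their ergodic hypothesis. Proposition 9 shows that when the widths grow together, neither invariance nor concentration follows from SGD training alone.

## 6 Discussion and Conclusion

For these deep MLPs, any property of the trained law that holds for all data and is closed under weak limits is satisfied by a law exponentially close to any given exchangeable law. The form of the SGD update therefore adds essentially nothing to exchangeability. Stronger conclusions must restrict the data or the training process.

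The construction is an existence result. It gives no useful bound on the number or size of the batches, and it uses large, freely chosen targets. It does not describe autoencoders trained on natural images. We leave open the case $d<m$, the case of one batch used repeatedly, and whether $\mathcal N$ can be enlarged to all generic weights with $f\not\equiv0$ and no dead row.

## References

- Abbe, E. and Sandon, C. (2018). Provable limitations of deep learning. arXiv:1812.06369.
- Agrachev, A. and Letrouit, C. (2024). Generic controllability of equivariant systems and applications to particle systems and neural networks. arXiv:2404.08289.
- Cho, Y. and Saul, L. (2009). Kernel methods for deep learning. NeurIPS.
- Du, S., Hu, W. and Lee, J. (2018). Algorithmic regularization in learning deep homogeneous models. NeurIPS.
- *How many bits do activation crossings reveal in ReLU training?* (2026). arXiv:2612.21363.
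- Kunin, D. et al. (2021). Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. ICLR.
- Phuong, M. and Lampert, C. (2020). Functional vs. parametric equivalence of ReLU networks. ICLR.
- Rolnick, D. and Kording, K. (2020). Reverse-engineering deep ReLU networks. ICML.
- Shin, Y. and Karniadakis, G. (2020). Trainability of ReLU networks and data-dependent initialization. J. Mach. Learn. Model. Comput.
- Suya, F. et al. (2021). Model-targeted poisoning attacks with provable convergence. ICML.
- Thrush, T. et al. (2026). Synthetic data for any differentiable target. arXiv:2604.08423.
- Tsuchida, R., Roosta, F. and Gallagher, M. (2018). Exchangeability and kernel invariance in trained MLPs. arXiv:1810.08351.
- Welper, G. (2020). Universality of gradient descent neural network training. arXiv:2007.13664.
- Zhao, J., Luo, T. and Zhang, Y. (2025). Architecture induces structural invariant manifolds of neural network training dynamics. arXiv:2510.09564.

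## Supplementary Material

### A Writing into a register

We prove Lemma 2. For $y\in\{0,e_1,\dots,e_k\}$, the single example $\sqrt{s/\eta}\,(x',y)$ gives the step $\theta\mapsto\theta+sY$, where $Y=J(x')^\top(y-f(x'))$. We have
$$Yr=\langle y-f(x'),K_r(x')\rangle.$$
Together with $r$, these numbers determine the reading as $x'$ runs through a dense sequence. After discarding, each symbol is a locally constant function of $r$ and finitely many $Yr$.

It suffices to treat one pair $(r,Y)$, for any law on the open set where both are defined. We show that an arbitrarily small move makes $Yr$ arbitrarily close to a continuous function of the new $r$. The pairs can then be treated in turn, each move being small enough to leave earlier records and later values almost unchanged.

Restrict to a compact set. On a compact neighborhood of it, $\alpha=Xr$ satisfies $0<\alpha_0\le|\alpha|\le\alpha_1$, apart from the components where $r\equiv0$. Take a grid of mesh $\delta$ avoiding $0$, and let $o(t)$ be the signed offset of $t$ from the nearest grid point. By averaging over shifts, some such grid has $|o(r)|\le(1-\epsilon)\delta/2$ with probability at least $1-\epsilon$. Discard the rest.

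Fix $\lambda>0$ with $\lambda\alpha_1<\epsilon/2$. Apply $\theta\mapsto\theta+\lambda o(r)X$, followed by $\theta\mapsto\theta-\lambda o(r)X$. For small $\delta$ the nearest grid point does not change, and Taylor's formula shows that the offset is multiplied by
$$1-\lambda^2\alpha^2+O(\delta).$$
Under repetition the offset decays geometrically, and the weights converge after a total displacement $O(\delta)$. The limit map is attainable and places $r$ on the grid.

Now take the step $sY$ with $s\ll\delta$. The new offset satisfies $o(r)/s=Yr+O(s)$. Decode with a continuous function equal to $o/s$ near the grid and equal to zero at $0$. This also covers the components where $r\equiv0$. ∎

### B What a kink hears

We prove Lemma 3. Let a kink $B$ at $x$ belong to neuron $v$ in layer $l$. Put $S_B=\{v\}$ if $l=1$. Otherwise let $S_B$ be the set of first-layer neurons active at $x$. For $x'$ in a chamber $C$ and $u\in\mathbb R^k$,
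$$\langle u,J(x')\nabla z_v(x)\rangle=\sum_{j\le l}\Big\langle\frac{\partial z_v}{\partial z_j}(x),\frac{\partial\langle u,f\rangle}{\partial z_j}(x')\Big\rangle\langle h_{j-1}(x),h_{j-1}(x')\rangle=x^\top Q_ux'.$$
With the patterns fixed, $Q_u$ is polynomial in $\theta$.

Suppose $C$ is alive and activates a neuron of $S_B$. Substituting $W_1=0$ turns $Q_{e_1}$ into the identity times a nonempty sum of monomials. Thus $\det Q_{e_1}$ is a nonzero polynomial.

The slope jump $A$ of any kink is parallel to a nonzero column $u=W_L\nu(\theta)$ of the jump in $\partial f/\partial x$, where $\nu$ is polynomial in the lower layers. Setting all rows of $W_L$ but the first to zero gives $Q_u=u_1Q_{e_1}$. So $\det Q_u$ is also a nonzero polynomial. Since $\theta$ is generic and $x\neq0$,
$$\langle e_1,K_B\rangle\ \text{ and }\ \langle A,K_B\rangle\ \text{ are nonzero linear functions on }C.\tag{5}$$

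If such a chamber is adjacent to a kink $B'$, then $B$ hears $B'$. Indeed, if $K_B$ keeps its formula across $B'$, the formula of $\langle f,K_B\rangle$ changes by a nonzero linear function times $\langle A,K_B\rangle$.

We claim that for each first-layer neuron $i$ there is a kink $H_i$, heard by all kinks, with $i\in S_{H_i}$. Since $W_1$ is onto and $g_2$ is continuous, $f$ is nonzero somewhere in the cone $P=\{W_1x>0\}$. If $f$ is not linear on $P$, any kink in $P$ serves for every $i$. Otherwise $g_2$ is linear on the orthant, with nonzero columns by genericity, and a kink on the $i$th facet of $P$ serves.

(a) Every kink $B'$ has an alive adjacent chamber, which activates some $i$. Take $H_i$.

(b) Let $\theta,\tilde\theta$ have the same readings, and hence the same kinks. By (5) for the $H_i$, a chamber is dead exactly when all $K_B$ vanish on it. So the dead sets agree up to a null set. By (1), the jump of $K_B$ at $B$ is $-\|\nabla\tau\|^2A$, so corresponding slope jumps are parallel.

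Follow a segment of the sequence that starts in the dead cone $\{W_1x<0\}$. Suppose the linear formulas of $f$ and $\tilde f$ agree before a kink. After it they differ by $\langle\nu,x'\rangle A$ for some $\nu$. If the next chamber is dead, both vanish. Otherwise equality of readings gives $\langle\nu,x'\rangle\langle A,K_{H_i}(x')\rangle=0$ on an open set, for every $i$, and (5) forces $\nu=0$. Thus $f=\tilde f$ on a dense set, and hence everywhere. ∎

### C Identifying rows

We prove Lemma 5. Every row $v$ of a layer $j<l$ is exposed, where for $j=1$ we drop the positivity of $h$. To see this, choose $u\ne v$ with $g_l(e_u)\ne0$ and solve $W_jh=e_u$. The solution is positive if $j\ge2$, and the standard layers above preserve the direction $e_u$.

Proceed by induction on $j\le l$, with $W_1,\dots,W_{j-1}$ known. For $j\ge2$, every positive $h$ equals $h_{j-1}(x)$ for a known $x$ that activates all lower neurons. For $j=1$, take $h=x$. Hence $g_j$ is known on this domain, and so is the part of $J(x)$ belonging to the lower layers. If $j=L$, this already gives $W_L$.

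Let $j<L$. Let $\psi$ be the first coordinate of $g_j$, and $G(h)$ its gradient in $W_j,\dots,W_L$. Subtracting the lower layers from $\mathsf T$ shows that all products $\langle G(h),G(h')\rangle$ are known.

Consider a kink of $g_j$ at which $g_j\ne0$, belonging to a neuron $v$. Let $G^\pm$ be the linear formulas for $G$ on its two sides. At the kink, $G^+-G^-$ is a nonzero multiple of the gradient of $z_v$ in these weights. If $v$ lies above layer $j$, then (5), applied to $g_j$, shows that this vector is orthogonal to the range of neither $G^+$ nor $G^-$.

If $v$ lies in layer $j$, let $+$ be its active side and put $\beta=\partial\psi/\partial z_v\ne0$ there. Then
$$(G^+-G^-)(\xi)=\beta\,e_v\xi^\top\quad(\xi\perp w_v),\qquad \partial_h\psi^+-\partial_h\psi^-=\beta w_v.\tag{6}$$
The first vector is supported in layer $j$. For $\xi\neq0$ it is orthogonal to the range of $G^-$ but not to that of $G^+$. We can therefore recognize these kinks and their active sides. Its norm gives $|\beta|$, and the second identity then gives $w_v$. The rows found are exactly the exposed rows. For $j<l$ these are all the rows, and admissibility fixes their order.

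If row $v$ of $W_l$ is solitary, then $\psi(h)=\beta\langle w_v,h\rangle$ near $e_v$, with $\beta\neq0$. Equation (6) holds with the formulas near $e_v$ on the $+$ side and zero on the $-$ side. It determines $w_v$, whose sign is fixed by $(W_l)_{vv}>0$.

Each vector in (6) is a linear combination of values of $G$ at known points, with known coefficients. The same combination of full gradients is a known element $U\in E(\theta)$ for which $J(\cdot)U$ is known. It vanishes above layer $j$. Such vectors realize every increment of the rows in question that is orthogonal to them. When $l=L$, the vectors $J(x)^\top c$ likewise realize every increment of $W_L$.

If the highest nonzero layer of a balanced vector is hidden, its rows are orthogonal to the corresponding weight rows. Eliminating layers from the top down therefore writes $V$ as a known combination of the vectors above. Theorem 4 applies. ∎

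### D Moving rows

We prove Lemma 6. A *jump* adds a balanced vector. Call the lower layers *weakly admissible* if off-diagonal entries are also allowed to be zero. We first construct chains of jumps through weakly admissible states, and then execute them.

**Inflation.** For small $y\perp w$, the two jumps
$$w\to w+y\to(1+\|y\|^2/\|w\|^2)\,w$$
lengthen a row of $W_1$. Repetition gives any factor at least $1$.

Suppose a hidden square layer equals $\mathrm{diag}(\lambda)$ with $\lambda>0$. Let $N\ge0$ be small and symmetric with zero diagonal, and put $s_v=\sum_uN_{vu}^2$. Then
$$\mathrm{diag}(\lambda)\to\mathrm{diag}(\lambda)-N\to\mathrm{diag}(\lambda_v+s_v/\lambda_v)$$
are jumps, because each entrywise product of matrix and increment has zero row and column sums.

The vector $s$ can be any small element of the cone $\mathcal C$ generated by the $e_u+e_v$ with $u\ne v$. Since $m\ge3$, the all-ones vector is interior to $\mathcal C$. We can reach any $\tilde\lambda>0$ for which $\tilde\lambda^2-\lambda^2$ is interior to $\mathcal C$, with squares taken entrywise. Indeed, dividing this difference into $n$ equal parts requires $s=(\tilde\lambda^2-\lambda^2)/(2n)+O(n^{-2})$ each time.

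**Compensation.** Suppose $W_2,\dots,W_{j-1}$ are diagonal. Call row $u$ of $W_1$ and the $u$th diagonal entries the *pieces* of path $u$. Let $\Delta$ be an increment of $W_j$, with rows orthogonal to those of $W_j$ if $j<L$. Put $\phi_u=\sum_v(W_j)_{vu}\Delta_{vu}$. Adding $\phi_up/\|p\|^2$ to each piece $p$ of path $u$ completes $\Delta$ to a jump. After enough inflation, this preserves the directions of all pieces.

For $j=2,\dots,l-1$ in turn, use this to replace each row $w_v$ by $\|w_v\|^2e_v/(W_j)_{vv}$. All lower square layers become diagonal. In case (i), a further inflation and one compensated jump reach $\mathcal O$.

**The last layer.** In case (ii), count the columns of $W_L$ as pieces too. Let $p^*$ be the entries of $\theta_a^*$ in the position of a piece $p$. For large $T$, give $p$ the length, in its present direction, that solves
$$\langle p^*-p,p\rangle=-T^2.$$
This length is $T+O(1)$. From the resulting state, the move to $\theta^*_a$ is balanced.

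To reach that state, first inflate the lower pieces to length at least $T_0$. Next give the columns of $W_L$ their required lengths in one compensated jump. This lengthens each lower piece by at most $C'T/T_0$, with $C'$ independent of $T_0$ and $T$. For large $T_0$ and then large $T$, the remaining increments of squared length are all close to $T^2$ in relative terms. Inflation supplies them.

**Robustness.** In a jump we may freely choose the permitted increment in layer $l$, the off-diagonal increments below it, and the increments of first-layer rows orthogonal to those rows. Balance then determines the remaining coordinates from the top down, continuously in the state and these choices. So if a jump joins two weakly admissible states, every admissible state near the first can jump to an admissible state near the second.

Let $\mathcal W_0$ be the target set. In (i) it consists of admissible lower layers together with rows in $\mathcal O$. In (ii) it is a small ball about $\theta_a^*$. Let $\mathcal W_{i+1}$ consist of the states with admissible lower layers that can jump into $\mathcal W_i$. In (i), only the final jump may change layer $l$.

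For $i\ge1$ these sets increase with $i$, and they are open in the coordinates being moved. Backward induction along the chains above puts almost every starting state in one of them. After discarding, all starting states lie in a single $\mathcal W_n$.

**Execution.** At a state in $\mathcal W_i$, the linear space of permitted jumps is known. Project an IID sequence of standard Gaussian vectors onto it. Take the first projection that leads into $\mathcal W_{i-1}$ and to a state carrying $a$. Each trial succeeds with positive probability, because the first condition defines a nonempty open set and $(W_1)_{11}$ is nonconstant on the space.

Each polynomial defining genericity is nonzero at the current state, and hence nonzero after almost every permitted jump. By Fubini's theorem, some fixed realization of the sequence gives a well-defined generic result for almost every state. This jump is known, so Lemma 5 attains it. Until the final jump, the state stays ready at $l$ and the data defining the target stay known. We may therefore repeat the procedure $n$ times. ∎

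### E The probability of the exceptional set

We prove (4). Fix $2\le l\le L-1$. A hidden Gaussian layer sends a given nonzero vector to zero with probability $2^{-m}$, and $W_L$ a.s. does not. So (G1) fails with probability at most $2L2^{-m}$. The same holds for (G4), conditionally on $W_l$, because every column of $W_l^\circ$ has a positive entry.

Two rows fail to be mixed with probability $O(m^24^{-m})$. Suppose at least $m-1$ rows are mixed and (G3) fails. Hall's theorem gives an entirely negative submatrix with side lengths $b$ and $m+1-b$, where $2\le b\le(m+1)/2$. The probability of this is at most
$$\sum_b2m^{2b-1}2^{-b(m+1-b)}=o(2^{-m}).$$

It remains to bound the probability that a given mixed row $w_v$ is not exposed. Condition on this row, and choose nonzero nonnegative $h,h'\perp w_v$. Take them with disjoint supports if the row has two entries of each sign, which has probability tending to one. The positive points of $w_v^\perp$ are dense among its nonnegative points. So the row is exposed unless both $h$ and $h'$ are sent to zero.

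Propagate them through the other $m-1$ rows and the higher layers. Using $h$ alone bounds the failure probability by $L2^{-m}$. Summing over rows and layers gives the first part of (4).

Now fix $L$. The two vectors first vanish at different layers with probability $O(4^{-m})$. If they enter a layer nonzero and at angle $\varphi$, both vanish there with conditional probability at most
$$2^{-(m-1)}(1-\varphi/\pi)^{m-1}.$$
By the law of large numbers and §2.3, the angle at each layer converges in probability to a positive constant. The expectation of this bound is therefore $o(2^{-m})$. Summing over rows and layers, all failures other than a dead row have total probability $o(m2^{-m})$. ∎
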